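# A Tangent-Plane Proof for Continuous and Discrete-time Accelerated Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the two principal results of Xu, Wang & Gu (2018) on accelerated stochastic mirror descent for strongly convex functions: the convergence bound for their stochastic differential equation (SDE), and the bound for its discretization ASMD3. When the minimizer is placed at the origin, the Lyapunov function becomes $f(x)+\mu h^*(y)$. Strong convexity implies that its tangent plane at any point $(z,y)$ is nonpositive at $(0,\nabla h(z))$, and both theorems follow from this inequality. The proofs allow general norms and constraint sets, keep the original step sizes, and recover the stated constants.

## 1. Introduction

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and consider

$$\min_{x\in\mathcal X} f(x), \tag{1.1}$$

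where $f$ is $\mu$-strongly convex relative to a distance generating function $h$ and only noisy gradients are available. Xu, Wang & Gu (2018), henceforth XWG, model accelerated stochastic mirror descent (SMD) for (1.1) by an SDE. Their Theorem 4.1 bounds the expected optimality gap along its solutions. Its discrete counterpart, their Theorem 5.5, gives the rate $O(L/k^2+\sigma^2/(\mu k))$ for the algorithm ASMD3, where $L$ is the smoothness constant and $\sigma^2$ bounds the gradient variance.

Lyapunov proofs of such results usually expand the change of a Bregman divergence and then recombine the terms through Bregman identities. We instead replace the Lyapunov function by one of its tangent planes. The method moves mainly by averaging, and an affine function commutes with averages, so little remains to be computed.

**Our Contributions:**

- We isolate one tangent-plane inequality (Lemma 3.1), with a two-line proof. Theorem 4.1 of XWG follows from it and Itô's formula.
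- We derive Theorem 5.5 of XWG from the same inequality and an elementary estimate for the proximal step. The proof also removes a factor $A_0\ge1$ from their bound.

No result of XWG is used. We do not treat their two preliminary discretizations (their Algorithms 1 and 2), of which the first is implicit and the second has no accelerated guarantee.

Section 2 discusses earlier proofs, and Section 3 introduces the dynamics and the key inequality. Sections 4 and 5 prove the continuous and discrete theorems, and Section 6 concludes. The appendix settles two points about how the original statements should be read.

**Notation** We fix a norm $\|\cdot\|$ on $\mathbb R^d$ and measure gradients in its dual norm $\|\cdot\|_*$. Processes are written $X_t,Y_t$ and iterates $x_k,y_k$. The minimizer of (1.1) is $x^*$.

## 2. Related Work

The noise-free dynamics and its Lyapunov function appear in Wilson et al. (2016, Proposition 3). Their analysis identifies the dual variable with $\nabla h$ of a primal point. This suits essentially smooth $h$, but fails for a Euclidean projection once the dual variable leaves $\mathcal X$. Measuring the energy in the dual space avoids that identification. We take this idea from Krichene et al. (2015), Mertikopoulos & Staudigl (2016) and Krichene & Bartlett (2017); the last two combine it with Itô's formula.

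The closest argument to ours is the Hamiltonian descent proof of O'Donoghue & Maddison (2019, Theorem 1). They split a vector field into a part that conserves the energy and a part that points at its minimizer, and we borrow this way of splitting. For the present dynamics without noise, their composite construction gives the energy

$$D_{f-\mu h}(x,x^*)+\mu D_{h^*}(y,\nabla h(x^*)),$$

which is also that of Chen et al. (2026, Lemma 4.1). This energy does not dominate $f(x)-f(x^*)$: when $f=\mu h$ it does not even depend on $x$. Our change is to aim the second part of the field at the moving point $(x^*,\nabla h(x))$. The full optimality gap can then stay in the energy, and the same splitting works for the discrete algorithm.

In discrete time, Ghadimi & Lan (2012) and Cohen et al. (2018) obtain comparable rates for different algorithms by accumulating lower models of $f$. We need no accumulated model, but we use two standard devices. One compares the proximal step with an auxiliary convex combination (Nesterov, 2005; Allen-Zhu & Orecchia, 2014). The other absorbs the noise into surplus curvature (Lan, 2012). ASMD3 minimizes over the *second* argument of $D_h$, so its last step is a right Bregman proximal step (Bauschke et al., 2006) and need not be a convex problem. Lemma 5.3 handles this step directly.

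Our comparison with XWG rests on their main text; we have not consulted their supplementary proofs.

## 3. Continuous-time Dynamics for Accelerated SMD

### 3.1. Preliminaries

We assume that $\mathcal X$ has more than one point and that $f$ and $h$ are continuously differentiable on it. Write $D_g(x,z)=g(x)-g(z)-\langle\nabla g(z),x-z\rangle$. As in XWG, there are $\mu,\mu_h>0$ such that

$$D_f(x,z)\ge\mu D_h(x,z),\qquad D_h(x,z)\ge\frac{\mu_h}{2}\|x-z\|^2\qquad(x,z\in\mathcal X). \tag{3.1}$$

Let $h^*(y)=\max_{u\in\mathcal X}\{\langle y,u\rangle-h(u)\}$. It is standard that $h^*$ is finite and differentiable on $\mathbb R^d$, that $\nabla h^*(y)$ is the unique maximizer, and that $\nabla h^*$ is $1/\mu_h$-Lipschitz (see Krichene & Bartlett, 2017, Proposition 1). The maximized function is $\mu_h$-strongly concave, so

$$\langle y,u\rangle-h(u)\le h^*(y)-\frac{\mu_h}{2}\|u-\nabla h^*(y)\|^2\qquad(u\in\mathcal X). \tag{3.2}$$

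### 3.2. SDE-based Dynamics and Its Energy

Let $\beta_t$ be continuously differentiable and nondecreasing, let $\delta>0$, and let $B_t$ be a standard Brownian motion. With diffusion matrix $\sigma_t=\sigma(X_t,t)$, the dynamics of XWG is

$$
\begin{aligned}
dX_t&=\dot\beta_t\big(\nabla h^*(Y_t)-X_t\big)\,dt,\\
dY_t&=\dot\beta_t\Big(\nabla h(X_t)-Y_t-\frac1\mu\nabla f(X_t)\Big)dt-\frac{\sqrt\delta\,\dot\beta_t}{\mu}\,\sigma_t\,dB_t .
\end{aligned}\tag{3.3}
$$

The initial point in $\mathcal X\times\mathbb R^d$ is deterministic. The process $X_t$ stays in $\mathcal X$, since it is a weighted average of $X_0$ and the points $\nabla h^*(Y_r)$, $r\le t$. We measure progress by the energy

$$H(x,y)=f(x)-f(x^*)+\mu D_{h^*}\big(y,\nabla h(x^*)\big).$$

Because $\nabla h^*(\nabla h(x^*))=x^*$, the divergence here equals $h^*(y)-\langle y,x^*\rangle+h(x^*)$. This is the conjugate of $u\mapsto h(x^*+u)-h(x^*)$.

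The dynamics, the algorithm of Section 5 and the bounds below are all invariant under translating the primal space and adding constants to $f$ and $h$. In the proofs we may therefore assume

$$x^*=0,\quad f(0)=h(0)=0,\qquad\text{so that}\qquad H(x,y)=f(x)+\mu h^*(y).$$

Both summands are nonnegative. For $z,u\in\mathcal X$, define the affine function

$$\ell_{z,u}(x,y)=f(z)+\langle\nabla f(z),x-z\rangle+\mu\big(\langle y,u\rangle-h(u)\big).$$

When $u=\nabla h^*(y')$, this is the tangent plane of $H$ at $(z,y')$.

**Lemma 3.1.** For all $z,u\in\mathcal X$, we have $\ell_{z,u}(0,\nabla h(z))\le0$.

*Proof.* We have $f(z)-\langle\nabla f(z),z\rangle=-D_f(0,z)$. Convexity of $h$ gives $\langle\nabla h(z),u\rangle-h(u)\le\langle\nabla h(z),z\rangle-h(z)=D_h(0,z)$. Hence $\ell_{z,u}(0,\nabla h(z))\le\mu D_h(0,z)-D_f(0,z)\le0$. □

## 4. Convergence Analysis of the Continuous-time Dynamics

The following statement involves $\nabla^2h^*(Y_r)$, so it presupposes that this Hessian exists along the trajectory. The reader may take $h^*\in C^2$. Appendix A shows that existence alone is enough.

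**Theorem 4.1** (XWG, Theorem 4.1). Assume (3.1) and put $\mathcal E_0=e^{\beta_0}H(X_0,Y_0)$. Every solution of (3.3) satisfies

$$\mathbb E[f(X_t)-f(x^*)]\le e^{-\beta_t}\mathcal E_0+e^{-\beta_t}\,\mathbb E\int_0^t\frac{\delta\dot\beta_r^2e^{\beta_r}}{2\mu}\operatorname{tr}\big(\sigma_r^\top\nabla^2h^*(Y_r)\sigma_r\big)\,dr .$$

**Remark 4.2.** Take $\beta_t=2\log(1+t)$, so that $\dot\beta_t^2e^{\beta_t}=4$. If $\|\sigma_t\|_{\rm op}\le\sigma t^q$ with $0\le q<1/2$, then boundedness of $\nabla^2h^*$ gives the rate $O\big(1/t^2+\sigma^2/(\mu t^{1-2q})\big)$.

**Remark 4.3.** The proof differentiates $h$ only at $X_t$. It therefore also covers the negative entropy on the simplex, started in the relative interior. If $x^*$ lies on the boundary, read the divergence in $H$ as $h^*(y)-\langle y,x^*\rangle+h(x^*)$.

*Proof of Theorem 4.1.* Put $V_t=\nabla h^*(Y_t)$, and let $\rho_r\ge0$ be the integrand in the statement. The drift of $(X_t,Y_t)$ is $\dot\beta_t$ times

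$$\big[(0,\nabla h(X_t))-(X_t,Y_t)\big]+\big(V_t,\,-\nabla f(X_t)/\mu\big).$$

The second vector is orthogonal to $\nabla H=(\nabla f(X_t),\mu V_t)$. The inner product of the first with $\nabla H$, plus $H(X_t,Y_t)$, is the value of the tangent plane at $(0,\nabla h(X_t))$. The chain rule for $f(X_t)$ and Itô's formula for $h^*(Y_t)$ thus give

$$d\big(e^{\beta_t}H(X_t,Y_t)\big)=\dot\beta_te^{\beta_t}\,\ell_{X_t,V_t}(0,\nabla h(X_t))\,dt+\rho_t\,dt-\sqrt\delta\,\dot\beta_te^{\beta_t}\langle V_t,\sigma_t\,dB_t\rangle .$$

The first term is nonpositive by Lemma 3.1, and the last is the differential of a local martingale. Stop along a localizing sequence and take expectations. Since $H\ge0$ and $\rho\ge0$, Fatou's lemma yields

$$e^{\beta_t}\,\mathbb E H(X_t,Y_t)\le\mathcal E_0+\mathbb E\int_0^t\rho_r\,dr .$$

The theorem follows from $f\le H$. □

## 5. Convergence Analysis of the ASMD3 Algorithm

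In discrete time, XWG also assume that $f$ is $L$-smooth and $h$ is $1$-smooth. We use only the consequences

$$D_f(x,z)\le\frac L2\|x-z\|^2,\qquad D_h(x,z)\le\frac12\|x-z\|^2. \tag{5.1}$$

Comparison with (3.1) shows that $\mu_h\le1$ and $\mu\mu_h\le L$. Hence $c:=\mu\mu_h^2/(4L)\le1/4$.

### 5.1. The Algorithm and Its Rate

The parameters of ASMD3 are

$$A_k=c(k+1)(k+2)+1,\qquad \tau_k=1-\frac{A_k}{A_{k+1}},\qquad M_k=\frac{\mu\mu_hA_kA_{k+1}}{2(A_{k+1}-A_k)^2}=\frac{\mu\mu_h(1-\tau_k)}{2\tau_k^2}.$$

**Algorithm 1** (ASMD3 of XWG). Fix $x_0\in\mathcal X$ and $y_0\in\mathbb R^d$. For $k=0,1,\dots$:

1. Set $z_{k+1}=(1-\tau_k)x_k+\tau_k\nabla h^*(y_k)$, and draw a stochastic gradient $G_k$ at $z_{k+1}$.
2. Set $y_{k+1}=(1-\tau_k)y_k+\tau_k\big(\nabla h(z_{k+1})-G_k/\mu\big)$.
3. Choose $x_{k+1}\in\operatorname{argmin}_{x\in\mathcal X}\{\langle G_k,x\rangle+M_kD_h(z_{k+1},x)\}$.

The objective in step 3 is continuous and coercive, so a minimizer exists; any measurable choice is allowed. Conditionally on the past, the error $\varepsilon_k=G_k-\nabla f(z_{k+1})$ has mean zero, and $\|\varepsilon_k\|_*^2$ has mean at most $\sigma^2$.

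**Theorem 5.1** (XWG, Theorem 5.5). Assume (3.1) and (5.1), and put $\mathcal E_0=A_0H(x_0,y_0)$. Then for all $k\ge0$,

$$\mathbb E[f(x_k)-f(x^*)]\le\frac{\mathcal E_0+k\sigma^2/L}{A_k}\le\frac{4L\mathcal E_0+4\sigma^2k}{\mu\mu_h^2(k+1)(k+2)}.$$

**Remark 5.2.** XWG state the last bound with the larger quantity $A_0\mathcal E_0$ in place of $\mathcal E_0$. They use two forms of the initial divergence interchangeably: our dual form, in their Theorems 4.1 and 5.1, and $D_h(x^*,\nabla h^*(y_0))$, in their (5.4). Their Theorem 5.5 has the second form, with the star on $h$ omitted. The two agree whenever $y_0\in\nabla h(\mathcal X)$, which covers the usual start $y_0=\nabla h(x_0)$ and every start when $\mathcal X=\mathbb R^d$. For other $y_0$, the bound with the second form can fail (Appendix B).

### 5.2. Proof of the Rate

We need one estimate for step 3.

**Lemma 5.3.** Let $z\in\mathcal X$ and $M>0$, and let $x$ minimize $\langle G,\cdot\rangle+MD_h(z,\cdot)$ over $\mathcal X$. Then for every $w\in\mathcal X$,

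$$\langle G,x-w\rangle\le M\|w-z\|^2-\tfrac34\mu_hM\|x-z\|^2 .$$

*Proof.* Shrink the triangle $x,w,z$ toward $x$: for $s\in(0,1)$, put $w_s=x+s(w-x)$ and $z_s=x+s(z-x)$. The function $\Delta(u)=D_h(u,w_s)-D_h(u,x)$ is affine, and minimality of $x$ gives $s\langle G,x-w\rangle\le M\Delta(z)$. Therefore

$$\frac{s^2}{M}\langle G,x-w\rangle\le\Delta(z_s)-(1-s)\Delta(x)=D_h(z_s,w_s)-D_h(z_s,x)-(1-s)D_h(x,w_s).$$

Apply the quadratic bounds on $D_h$, divide by $s^2$ and let $s\to0$ to obtain

$$\frac2M\langle G,x-w\rangle\le\|w-z\|^2-\mu_h\|x-z\|^2-\mu_h\|x-w\|^2 .$$

The claim follows from $\|x-w\|^2\ge\frac12\|x-z\|^2-\|w-z\|^2$ and $\mu_h\le1$. □

*Proof of Theorem 5.1.* Fix $k$ and drop it from the notation. Write $z,x_+,y_+$ for $z_{k+1},x_{k+1},y_{k+1}$, and put

$$v=\nabla h^*(y),\qquad v_+=\nabla h^*(y_+),\qquad w=(1-\tau)x+\tau v_+\in\mathcal X,\qquad \ell=\ell_{z,v_+}.$$

By definition, $H(x_+,y_+)=\ell(x_+,y_+)+D_f(x_+,z)$. Since $w-z=\tau(v_+-v)$, convexity of $f$, inequality (3.2) and the formula for $M$ give

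$$(1-\tau)\ell(x,y)\le(1-\tau)H(x,y)-M\|w-z\|^2. \tag{5.2}$$

The update splits in the same way as the drift in Section 4:

$$(x_+,y_+)=(1-\tau)(x,y)+\tau\big(0,\nabla h(z)\big)+\big(x_+-z+\tau v,\ -\tau G/\mu\big).$$

As $\nabla f(z)=G-\varepsilon$, the linear part of $\ell$ maps the last vector to

$$\langle G,x_+-w\rangle-\langle\varepsilon,x_+-z\rangle-\tau\langle\varepsilon,v\rangle.$$

Apply $\ell$ to the splitting, and bound its first two terms by (5.2) and Lemma 3.1. With $r=\|x_+-z\|$, inequality (5.1) and then Lemma 5.3 yield

$$
\begin{aligned}
H(x_+,y_+)-(1-\tau)H(x,y)+\tau\langle\varepsilon,v\rangle
&\le\langle G,x_+-w\rangle-M\|w-z\|^2+\tfrac L2r^2+\|\varepsilon\|_*r\\
&\le\|\varepsilon\|_*r-\tfrac14(3\mu_hM-2L)\,r^2 .
\end{aligned}\tag{5.3}
$$

It remains to insert the parameters. From $\mu_hM_k/L=A_kA_{k+1}/(2c(k+2)^2)$ we get

$$\frac{3\mu_hM_k-2L}{L}-A_{k+1}=\frac{c(k+3)(k-1)}{2}+\frac{3}{2c(k+2)^2}\ge0, \tag{5.4}$$

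where the case $k=0$ uses $c\le1/4$. The right side of (5.3) is therefore at most

$$\|\varepsilon\|_*r-\tfrac14LA_{k+1}r^2\le\frac{\|\varepsilon\|_*^2}{LA_{k+1}}.$$

Assume inductively that $\mathbb EH(x,y)<\infty$. Then $v$ is square integrable, by (3.2) with $u=0$. It is also determined by the past, so $\mathbb E\langle\varepsilon,v\rangle=0$. Multiplying (5.3) by $A_{k+1}$ and taking expectations gives

$$A_{k+1}\,\mathbb EH(x_{k+1},y_{k+1})\le A_k\,\mathbb EH(x_k,y_k)+\sigma^2/L .$$

Sum over the iterations, and use $f\le H$ and $A_k\ge c(k+1)(k+2)$. □

## 6. Conclusions

Both the SDE and ASMD3 average the current state with a point at which the tangent plane of the energy is nonpositive, and this accounts for all of the contraction. In continuous time, the remaining motion contributes only a local martingale and the Itô correction. In discrete time, it adds at most $\sigma^2/L$ per step to the expected weighted energy.

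## Appendix A. Regularity of $h^*$

Suppose only that $\nabla h^*$ is differentiable at $Y_r$ for almost every $(r,\omega)$. Apply Itô's formula to the convolution of $h^*$ with a smooth mollifier, and let the radius of the mollifier tend to zero. Because $\nabla h^*$ is Lipschitz, the mollified functions converge locally uniformly and their gradients converge uniformly. Their Hessians are uniformly bounded, and converge to $\nabla^2h^*(y)$ wherever $\nabla h^*$ is differentiable. Dominated convergence for ordinary and stochastic integrals now gives Itô's formula for $h^*(Y_t)$, which is all that Section 4 needs.

## Appendix B. The Initial Energy

Take $\mathcal X=[-1,1]$, $f=h=x^2/2$, $\mu=\mu_h=L=1$, $\sigma=0$ and $x_0=1$. Given $K$, let $y_0=A_K$. Then $y_k=A_0y_0/A_k\ge1$, and so $\nabla h^*(y_k)=1$, for all $k\le K$.

By (5.4), $M_k\ge\max\{1,A_{k+1}/3\}$. Step 3 gives $x_{k+1}=(1-1/M_k)z_{k+1}$, and hence

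$$A_{k+1}(1-x_{k+1})\le A_k(1-x_k)+3\qquad(k<K).$$

Thus $x_K\ge1-3K/A_K$, and $f(x_K)\to1/2$ as $K\to\infty$. However, $D_h(x^*,\nabla h^*(y_0))=1/2$ for every $K$, so a bound based on this quantity would give $f(x_K)=O(1/K^2)$. For arbitrary $y_0$, the initial energy must therefore be read in its dual form.
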